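# A Rate-Distortion Theory for Dynamic Membership Testing: From Two-Sided Filters to Knowledge Editing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A static membership tester for a sparse set of $n$ keys needs $\mathrm{KL}(\mu_1\|\mu_0)$ bits per key, where $\mu_1,\mu_0$ are its score distributions on keys and non-keys. We study testers that also support $\omega(n)$ insertions and deletions, with an error guarantee for each query. Under mild conditions on the error metrics, we determine their optimal space up to $o(1)$ bits per key when the error on keys is fixed and the error on non-keys tends to zero. Relative entropy is replaced by a new quantity, in which positive evidence costs one extra nat and negative evidence earns no refund.

In particular, dynamic filters with false negative rate $\varepsilon_K$ and false positive rate $\varepsilon_N\to0$ need $(1-\varepsilon_K)\log_2\frac{e(1-\varepsilon_K)}{\varepsilon_N}-o(1)$ bits per key, and this is tight. For a language model that memorizes arbitrary facts under log-loss, editability multiplies the best loss on non-facts by a factor tending to $e$ as memory grows. At fixed nontrivial error levels that can be met with slack, updates always cost extra space, and never more than $1+e^{-2}$ nats per key. This constant is optimal.

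## 1 Introduction

A filter [2, 4] stores a set $S$ of $n$ *keys* from a large universe and answers membership queries approximately. Guo and Li [6] observed that a large language model (LLM) judging factual claims solves the same problem under a different loss. They proved a rate-distortion theorem for all such *membership testers*. In a sparse universe, the optimal number of bits per key is the minimum of $\mathrm{KL}(\mu_1\|\mu_0)$ over score distributions that meet the error constraints.

**Editable memory.** That theorem lets the encoder see all of $S$ at once. In practice, filters receive insertions and deletions, and facts in an LLM are added and retracted by editing its weights [12]. An update sees only the compressed state and the affected key.

Even without false negatives, the cost of updates was open for decades. Kuszmaul, Liang and Zhou [9] showed that it is $\log_2e$ bits per key when the false positive rate vanishes. Their proof relies on every key being accepted at all times, which fails for a tester that may forget keys or report graded confidence. We ask:

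*What replaces relative entropy when a membership tester must support insertions and deletions?*

### 1.1 Our contributions

Throughout, the universe has size $\omega(n)$ and the tester supports $\omega(n)$ updates. Only absent elements are inserted and only present ones are deleted. Expected errors are at most $\varepsilon_K$ on each key and $\varepsilon_N$ on each non-key. Running time is unrestricted.

#### 1.1.1 A theory for dynamic membership testing

Write $r=d\mu_1/d\mu_0$, so that $\mathrm{KL}(\mu_1\|\mu_0)=\int\log_2r\,d\mu_1$. Define

$$\mathrm{KL}^+(\mu_1\|\mu_0)=\int_{\{r>1\}}\log_2(e\,r)\,d\mu_1,$$

with value $\infty$ if $r$ does not exist.

**Theorem 1.1** (informal, see Theorem 3.1 and Corollary 5.2). *Fix error metrics, and a key error $\varepsilon_K$ that is met with slack by some score of finite non-key error.*

1. *For every $\varepsilon_N>0$, updates cost at most $(1+e^{-2})\log_2e\approx1.638$ extra bits per key. No smaller universal constant works.*
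2. *The extra cost is positive whenever the static cost is.*
3. *If the metrics satisfy polynomial growth conditions, then as $\varepsilon_N\to0$ the optimal space per key is $\inf\mathrm{KL}^+(\mu_1\|\mu_0)-o(1)$. The infimum is over distributions meeting the error constraints.*

Part 3 is the main result. The matching tester ignores a predetermined part of the universe and stores fingerprints for the rest. Thus fingerprinting is asymptotically optimal for every loss in this class.

#### 1.1.2 Hallucination in editable LLMs

Under log-loss, the optimal static model of [6] gives fact-level confidence to a fraction $q^*=\varepsilon_N/(-\ln(1-e^{-\varepsilon_K}))$ of non-facts. It uses $\log_2(1/q^*)$ bits per fact.

**Theorem 1.2** (informal, see Theorem 4.1). *Fix $\varepsilon_K>0$ and let $\varepsilon_N\to0$. For a model that holds arbitrary facts and is edited without access to the fact list, $\log_2(e/q^*)\pm o(1)$ bits per fact are necessary and sufficient.*

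**The loss is independent of the editing method.** At equal, large memory and equal loss on facts, the best editable model has $e+o(1)$ times the non-fact loss of the best model retrained from scratch.

#### 1.1.3 Optimal space-error trade-off for dynamic two-sided filters

Let $\beta=1-\varepsilon_K$ be the recall, and let the false positive rate $\varepsilon_N$ tend to zero.

1. The optimal space is $\beta\log_2(e\beta/\varepsilon_N)-o(1)$ bits per key (Theorem 5.1). The case $\beta=1$ is the theorem of [9].
2. The excess over the static optimum tends to $\beta\log_2e+\varepsilon_K\log_2(1/\varepsilon_K)$. The second term is what a static filter saves by choosing which keys to forget after seeing all of them. A dynamic filter loses this entire saving.

We do not determine the exact rate at fixed $\varepsilon_N$. We also do not treat the weaker guarantee that bounds only the error averaged over keys.

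### 1.2 Related works

**Filters.** Fingerprint filters are due to Carter et al. [4]. Lovett and Porat [11] first separated static from dynamic filters. Kuszmaul and Walzer [10] proved a linear gap at all error rates, and [9] found the sharp constant for vanishing error. Chen, Shen and Yu [5] give a fixed-error gap for all universes of size $\omega(n)$. These results assume no false negatives. For two-sided error, the space bounds we know of are the static ones [13, 6].

We borrow from [9] the idea of deleting revealed keys to narrow down the remaining ones. The principle that a nearly optimal structure has no room for additional items appears in work of Hu et al. [7] on retrieval. Our upper bound combines entropy-coded fingerprint counters, as in [1], with element-dependent error rates, as in [3].

**LLMs and hallucination.** Kalai and Vempala [8] derive hallucination from calibration, and [6] derives it from limited memory. Radić, Singhal and Sanyal [14] bound the memorization needed for unlearning to imitate retraining. We require only that the edited model keep its accuracy.

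## 2 Preliminaries and Technical Overview

From now on $\log=\log_2$. The universe is $U=[u]$.

### 2.1 Dynamic membership testers and error metrics

**Definition 2.1** (Error metrics). *As in [6], $d^K,d^N:[0,1]\to[0,\infty]$ are lower semi-continuous, with $d^K(1)=d^N(0)=0$. A pair $(\mu_1,\mu_0)$ is **feasible** if $\mathbb E_{\mu_1}d^K\le\varepsilon_K$ and $\mathbb E_{\mu_0}d^N\le\varepsilon_N$.*

*The level $\varepsilon_K$ is **admissible** if some score $y_0$ has $d^K(y_0)<\varepsilon_K$ and $d^N(y_0)<\infty$.*

*The metrics are **regular** if there is $a\ge1$ such that, for all $y$,*

$$d^N(y)\ge y^a/a,\qquad\text{and}\qquad d^K(y)\ge d^K(0)-ay^{1/a}\ \text{ if }d^K(0)<\infty.$$

The filter metrics $(1-y,\ y)$, log-loss $(-\ln y,\ -\ln(1-y))$ and squared loss $((1-y)^2,\ y^2)$ are regular. For each of them, every $\varepsilon_K>0$ is admissible. The feasible pairs always form a convex, weakly compact set.

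**Definition 2.2** (Dynamic tester). *A dynamic tester has an $M$-bit state and a free read-only random seed. It is initialized on a set of at most $n$ keys. An update computes the new state from the old state, the seed and the operation. In state $s$, a query $x$ returns a score $\mathrm{Query}(s,x)\in[0,1]$, which may depend on the seed.*

*A sequence is **legal** if it has at most $T$ updates, inserts only non-keys, deletes only keys, and never exceeds $n$ keys. After every fixed legal sequence, in expectation over the seed, each key must have $d^K$-error at most $\varepsilon_K$ and each non-key must have $d^N$-error at most $\varepsilon_N$.*

This is the model of [9] with general error metrics. On the sequences in our lower bounds, a clock and private coins can be simulated with $O(\log n)$ extra bits.

**Definition 2.3** (Rates). *Let $R_{\rm dyn}$ be the infimum of $\liminf M/n$ over sequences of testers with $n,\ u/n,\ T/n\to\infty$. Over feasible pairs, let*

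$$R_{\rm stat}=\min\mathrm{KL}(\mu_1\|\mu_0),\qquad R^+=\inf\mathrm{KL}^+(\mu_1\|\mu_0).$$

The main theorem of [6] says that static testers with $n,u/n\to\infty$ need $R_{\rm stat}-o(1)$ bits per key. Hence $R_{\rm dyn}\ge R_{\rm stat}$.

### 2.2 Overview of the lower bound

We may assume that the tester is within $O(n)$ bits of the static bound. Each key it remembers costs $\omega(1)$ bits, so it has room for only $o(n)$ additional keys.

**Step 1: evidence is stable.** With so little slack, almost every key is either remembered or forgotten for its whole lifetime.

**Step 2: selection is online.** We insert many candidates and retain a small random sample. The tester commits before learning the sample, so it cannot choose a jointly compressible subset to remember.

**Step 3: deletions remove their share.** We draw a second key tuple from the posterior given the state. Deleting a fraction of the true keys must erase at least that fraction of this replica.

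Deleting a forgotten key can give the tester information about remembered ones. To limit this, we run many small deletions from the same state, all reusing one small set of forgotten keys.

**Step 4: counting.** After a fraction $t$ of the remembered keys is revealed, the others lie in a known set of posterior mass at most about $1-t$. This accounts for $\int_0^1\log\frac1{1-t}\,dt=\log e$ bits per remembered key.

## 3 A Rate-Distortion Theory for Dynamic Membership Testers

**Theorem 3.1.** *Fix error metrics and an admissible $\varepsilon_K$, and let $\varepsilon_N>0$.*

1. *We have $R_{\rm dyn}\le R^+\le R_{\rm stat}+(1+e^{-2})\log e$. Any rate above $R^+$ is achievable for large $n$, every $u$, and $T\le2^{\sqrt n}$.*
2. *If $R_{\rm stat}>0$, then $R_{\rm dyn}>R_{\rm stat}$.*
3. *If the metrics are regular, then $R^+-R_{\rm dyn}\to0$ as $\varepsilon_N\to0$.*

Parts 1 and 2 are proved in Appendix A. Part 3 follows from a bound that does not refer to the metrics. For a Borel set $G$ of scores, let

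$$\Phi_G(\mu_1,\mu_0)=\int_G\log\Big(e\,\frac{d\mu_1}{d\mu_0}\Big)\,d\mu_1 .$$

Given a function $w$ on scores, write $w_s(x)=w(\mathrm{Query}(s,x))$ for the *weight* of $x$ in state $s$.

**Theorem 3.2.** *For each $C\ge1$ there is a function $\gamma_C(L)$, tending to $0$ as $L\to\infty$, with the following property. Consider a tester with $n,\ u/n,\ T/n\ge L$. Let $w\ge0$ be a bounded Borel function that vanishes outside $G$. Suppose that after every legal sequence ending with $n$ keys, the state $s$ satisfies:*

- **(E1)** $\mathbb E\,\frac1u\sum_{x\in U}2^{w_s(x)}\le C$.
- **(E2)** $\mathbb E\,w_s(x)\ge M/n-C$ *for each key $x$.*
- **(E3)** $\mathbb P[\mathrm{Query}(s,x)\in G,\ w_s(x)<L]\le1/L$ *for each key $x$.*

*Then, for some random legal sequence independent of the seed,*

$$M/n\ge\Phi_G(\mu_1,\bar\mu)-\gamma_C(L).$$

*Here $\mu_1$ and $\bar\mu$ are the laws of the final score on a uniform key and on a uniform element of $U$.*

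In Sections 3.1–3.4, fix an integer $J\ge2$. The notation $o(\cdot)$ refers to $L\to\infty$ with $C,J$ fixed, uniformly over testers. Constants in $O(\cdot)$ depend only on $C$, and those in $O_J(\cdot)$ also on $J$. It suffices to prove the theorem with error $O(J^{-1/2})+o(1)$.

### 3.1 The hard sequence and entropy deficiency

Call a key **recorded** in a state if its score lies in $G$.

**The sequence.** Draw $(J+2)n$ elements uniformly without replacement. Set aside the last $n$ as a reserve tuple $F$, and use the others in order as keys. Initialize on $n$ keys, put $m=\lfloor n/J^2\rfloor$, and run $J^2-J+1$ rounds.

Each round deletes $Jm$ keys and then inserts $Jm$ new *candidates*, in $m$ consecutive groups of size $J$. After every round but the last, one uniform *winner* is chosen independently in each group. The first round deletes initial keys. Every later round deletes the previous round's non-winners and $m$ initial keys. This uses $J^2m\le n$ initial keys, and winners are never deleted.

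Let $\sigma$ be the final state and $X=(x_1,\dots,x_n)$ the final keys, in order of arrival. Let $B_i$ indicate that $x_i$ is recorded in $\sigma$, and let $k=\sum_iB_i$.

**The experiments.** Give each index an independent uniform label $c_i\in[J]$. Define:

- $Z_j$: the recorded keys with label $j$, in random order;
- $Z$: the concatenation of $Z_1,\dots,Z_J$;
- $\bar Z$: the unrecorded keys, in random order;
- $Q$: a prefix of $\bar Z$ whose length is drawn from $\mathrm{Binom}(n-k,1/J)$.

Thus $Z$ is a uniformly random ordering of the recorded keys. Given $k$, the sizes $|Z_j|$ are independent of this ordering.

*Experiment $j$* starts from $\sigma$ and deletes the keys of $Z_j$ and $Q$, in increasing order as elements of $U$. It then inserts equally many keys from the start of $F$. Call the resulting state $\sigma_j$.

Let $W_j$ be the set of deleted indices. Whatever the seed, winners and keys are, $W_j$ contains each index independently with probability $1/J$. So each experiment, taken alone, is a legal sequence independent of the seed, and (E1)–(E3) apply to it.

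**Deficiency.** All entropies and conditional laws below are also conditioned on $\Omega$, which consists of the seed and the winners' positions. For a random tuple $Y$ of at most $2n$ elements of $U$, define

$$\Delta(Y\mid V)=\mathbb E|Y|\log u-H(Y\mid V).$$

Write $w_s(Y)$ for the total weight of its entries.

**Lemma 3.3.** *The following hold.*

- **(D1)** $-\log(2n+1)\le\Delta(Y\mid V)\le\Delta(Y\mid V,V')\le\Delta(Y\mid V)+H(V'\mid V)$.
- **(D2)** *If $Y$ is split in any way into subtuples $Y',Y''$, then $\Delta(Y\mid V)=\Delta(Y'\mid V)+\Delta(Y''\mid Y',V)\pm O(n)$.*
- **(D3)** *If $V$ determines states $s,s'$ satisfying (E1), then $\Delta(Y\mid V)\ge\mathbb E\sum_{x\in Y}\max\{w_s(x),w_{s'}(x)\}-O(n)$.*
- **(D4)** *Keys at given positions, chosen independently of the keys, have deficiency $o(1)$ per entry, even given all other keys.*

*Proof.* (D1) is standard, since the length has $2n+1$ possible values. (D2) is the chain rule, because the splitting pattern takes $O(n)$ bits.

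For (D3), put $f=\max\{w_s,w_{s'}\}$ and $N=\frac1u\sum_x2^{f(x)}\ge1$. Encode the length, and then encode each entry using the distribution $2^f/(uN)$. The normalization costs at most $2n\,\mathbb E\log N\le2n\log(2C)$.

For (D4), each key is uniform on at least $u-(J+2)n$ values given the others. $\square$

By (D1) and (D2), a subtuple has deficiency at most that of the whole tuple plus $O(n)$, even given the remaining entries.

From now on let $V=(\sigma,k,Q,F)$. Given $B$, the concatenation $Z\bar ZF$ is an independent rearrangement of $(X,F)$. Its entropy is therefore at least $H(X,F)-n$, so its deficiency is $O(n)$. Together with (D1) and (E2), this gives

$$\Delta(Z\mid F)\le O(n),\qquad \max\{\Delta(Z\mid V),\ \Delta(Z\bar Z\mid\sigma)\}\le M+O(n),\qquad \mathbb E\,w_\sigma(Z)\ge M-Cn.\tag{1}$$

### 3.2 Stability and online selection

**Lemma 3.4.** *Let $s$ and a later state $s'$ both hold $n$ keys, in the hard sequence or its extension by one experiment. Let $X_2$ be the keys present at both times. Then*

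$$\mathbb E\sum_{x\in X_2}|w_s(x)-w_{s'}(x)|=O(n).$$

*In expectation, only $O(n/L)$ of these keys are recorded in exactly one of the two states.*

*Proof.* For experiment $j$, add $W_j$ to $\Omega$. Let $X_1$ be the other keys present in $s$, and $X_3$ the keys inserted in between. Then $(s,X_1,X_3)$ determines $s'$. By (D3) and (D4),

$$M\ge I(s;X_1)+I(s;X_2\mid X_1,X_3)\ge\mathbb E\,w_s(X_1)+\mathbb E\sum_{x\in X_2}\max\{w_s(x),w_{s'}(x)\}-O(n).$$

Write each maximum as the average plus half the absolute difference. By (E2), the averages and $w_s(X_1)$ already contribute at least $M-Cn$. This proves the first claim.

A key recorded in exactly one state either changes weight by at least $L$ or falls under the event in (E3). The second claim follows. $\square$

The next lemma bounds what the tester gains by choosing which keys to record.

**Lemma 3.5.** $\Delta(Z\mid k)\le\mathbb E[k\log(n/k)]+O(n/\sqrt J)+o(n)$.

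*Proof.* Put $P_i=(x_{<i},B_{<i},k)$. We first show that

$$\sum_i\Delta(x_i\mid P_i)\le2n/J+o(n).\tag{2}$$

For a winner $x_i$, let $D_i$ indicate that it was recorded at the end of its own round. Put $D_i=0$ for the other final keys, of which there are at most $n/J+J^2$. By Lemma 3.4, only $o(n)$ winners have $B_i\ne D_i$ in expectation. Hence $E=(B\oplus D,\,k)$ has entropy at most $n/J+o(n)$.

Let $\mathcal H_i$ consist of all keys that arrived before $x_i$, including deleted ones. Then $(\mathcal H_i,D_{<i},E)$ determines $P_i$. The chain rule gives $\sum_iI(x_i;E\mid\mathcal H_i,D_{<i})\le H(E)$. By (D4), it therefore suffices to prove

$$\sum_iI(x_i;D_{<i}\mid\mathcal H_i)\le n/J.$$

Bits $D$ from earlier rounds are determined by $\mathcal H_i$. So only winners contribute, and only through earlier winners of the same round.

Fix a round, the seed, and the earlier choices of winners. For a set $S$ of candidate positions, let $f_b(S)$ be the mutual information between candidate $b$ and the end-of-round recording bits of $S$, given all keys before $b$. This function does not depend on the current or later choices of winners. It is increasing in $S$, and $\sum_bf_b(S)\le|S|$ by the chain rule.

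Candidate $b$ wins with probability $1/J$, independently of the earlier groups. If $S^*$ is the set of all winners of the round, the round contributes at most $\frac1J\mathbb E\sum_bf_b(S^*)\le m/J$. Summing over rounds proves (2).

Next let $Z^\circ$ list the recorded keys in order of arrival. Let $v_i=x_i$ if $B_i=1$, and $v_i=\bot$ otherwise. Then

$$H(Z^\circ\mid k)+H(B\mid Z^\circ,k)=H(v\mid k)=\sum_iH(B_i\mid v_{<i},k)+\sum_iH(v_i\mid B_i,v_{<i},k).$$

Since $(B_{<i},Z^\circ)$ determines $v_{<i}$, the first sum is at least $H(B\mid Z^\circ,k)$. Random reordering cannot lower entropy, so

$$H(Z\mid k)\ge H(Z^\circ\mid k)\ge\sum_iH(v_i\mid B_i,P_i).$$

Fix a value of $(\Omega,P_i)$. Let $\theta$ be the law of $x_i$, let $d=\log u-H(\theta)$, and let $p=\mathbb P[B_i=1]$. As $\mathbb P[x_i=x,B_i=1]\le\theta(x)$,

$$p\big(\log u-H(x_i\mid B_i=1)\big)\le p\log\tfrac1p+\sum_x\theta(x)\big(\log u\theta(x)\big)_+\le p\log\tfrac1p+d+\sqrt d.$$

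For the last step, the negative part of the sum defining $d$ is at most $\log e$ times the total variation distance from uniform. By Pinsker's inequality this is at most $\sqrt d$.

Given $k$, the average of $p$ over $i$ and $P_i$ is $k/n$. Jensen's inequality and (2) finish the proof. $\square$

### 3.3 The effect of deletions on a replica

Given $V$, the tuple $Z$ is exchangeable. Let $\pi$ be the conditional law of one entry, chosen arbitrarily if $k=0$. Put $\eta=L^{-1/2}$ and

$$A_j=\{x\in U:\ w_\sigma(x)\ge L,\ \ w_{\sigma_i}(x)\ge(1-\eta)w_\sigma(x)\text{ for all }i\le j\}.$$

This set is determined by $V,Z_1,\dots,Z_j$.

**Lemma 3.6.** *For $1\le j<J$, the expected number of entries of $Z_{j+1}$ outside $A_j$ is $o(n)$, and*

$$\mathbb E[k\,\pi(A_j)]\le(1-j/J)\,\mathbb Ek+o(n).$$

*Proof.* None of the first $j$ experiments deletes a key of $Z_{j+1}$. By (E3) and Lemma 3.4, in expectation at most $n/L+O_J(n/(\eta L))=o(n)$ of these keys lie outside $A_j$.

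Draw a replica $Z'$ from the law of $Z$ given $V$, independently of everything else. The expected number of its entries in $A_j$ is $\mathbb E[k\pi(A_j)]$.

For $S\subseteq[J]$, let $X^S$ be the final keys with labels in $S$. For any subtuple $Y$ of $Z'$, define

$$g_Y(S)=\Delta(Y\mid X^S,F,c).$$

We establish three properties.

**(i) Increments of $g_Y$ are increasing, up to $o(n)$.** The increment from adding label $i$ to $S$ is

$$H(X^{\{i\}}\mid X^S,F,c)-H(X^{\{i\}}\mid Y,X^S,F,c).$$

By (D4), the first term varies by $o(n)$ as $S$ grows. The second term can only decrease.

**(ii) $g_Y(\emptyset)\le O(n)$ and $g_Y([J])\le\mathbb E\,w_\sigma(Y)+O(n)$.** The labels are independent of $(V,Z')$, which has the same law as $(V,Z)$. So the first bound follows from (1).

For the second, let $Y''$ be the rest of $Z'$. Conditional independence gives $\Delta(Z'\mid V,X,c)=\Delta(Z\mid V)$. By (D1)–(D3) and (1),

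$$g_Y([J])\le\Delta(Y\mid V,X,c)\le M-\mathbb E\,w_\sigma(Y'')+O(n)\le\mathbb E\,w_\sigma(Y)+O(n).$$

**(iii) $g_Y([J]\setminus\{i\})\ge\mathbb E\,w_{\sigma_i}(Y)-O(n)$.** The keys present after experiment $i$ have expected $\sigma_i$-weight at least $M-Cn$. Those unrecorded in $\sigma$ carry only $O(n)$ of it, by Lemma 3.4. All the others belong to $X^{[J]\setminus\{i\}}$ or $F$. Since weights are nonnegative, (D3) and (D4) give

$$I(\sigma_i;\,X^{[J]\setminus\{i\}},F\mid c)\ge M-O(n).$$

Thus $H(\sigma_i\mid X^{[J]\setminus\{i\}},F,c)=O(n)$. Now (D1) and (D3) give (iii).

To apply these properties, fix $b\ge0$ and put $L_b=L(1+\eta)^b$. Let $Y$ consist of the entries of $Z'$ with $\sigma$-weight in $[L_b,L_{b+1})$. Let $Y^+$ consist of those that also lie in $A_j$. Put $S=\{j+1,\dots,J\}$.

The labels are independent of $(Y,X,F)$, so $g_Y$ depends only on the size of its argument. By (i), it is convex in that size up to $o(n)$. With (ii), this gives

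$$g_Y(S)\le(1-j/J)\,\mathbb E\,w_\sigma(Y)+O_J(n).$$

For $Y^+$, properties (i)–(iii) and the definition of $A_j$ give

$$g_{Y^+}(S)\ge\sum_{i\le j}g_{Y^+}([J]\setminus\{i\})-(j-1)\,g_{Y^+}([J])-o(n)\ge(1-j\eta)\,\mathbb E\,w_\sigma(Y^+)-O_J(n).$$

Since $Y^+$ is a subtuple of $Y$, we have $g_{Y^+}(S)\le g_Y(S)+O(n)$. Dividing by $L_b$,

$$(1-j\eta)\,\mathbb E|Y^+|\le(1+\eta)(1-j/J)\,\mathbb E|Y|+O_J(n/L_b).$$

The constants do not depend on $b$, so the errors sum over $b$ to $O_J(n/(\eta L))=o(n)$. $\square$

### 3.4 Proof of Theorem 3.2

We start from

$$M\ge I(\sigma;Z\mid k)=\Delta(Z\mid V)-I(Z;Q,F\mid\sigma,k)-\Delta(Z\mid k).\tag{3}$$

**The side information is small.** By (D4), $I(Z;F\mid\sigma,k,Q)=o(n)$. Given $(\sigma,Z)$, the tuple $\bar Z$ is exchangeable, so the successive deficiencies of its entries are nondecreasing. Given $k$, the length $|Q|$ is independent of $(\sigma,Z,\bar Z)$ and has mean $|\bar Z|/J$. Hence

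$$I(Z;Q\mid\sigma,k)\le\Delta(Q\mid\sigma,Z,|Q|)\le\tfrac1J\,\Delta(\bar Z\mid\sigma,Z).$$

By (D2), (D3) and (1), $\Delta(\bar Z\mid\sigma,Z)\le M-\mathbb E\,w_\sigma(Z)+O(n)=O(n)$. So the middle term on the right of (3) is $O(n/J)+o(n)$.

**The recorded keys are correlated.** Write $Z=(z_1,\dots,z_k)$. The chain rule gives

$$\Delta(Z\mid V)=\mathbb E\big[k\,\mathrm{KL}(\pi\|\mathrm{Unif}(U))\big]+\mathbb E\sum_{l\le k}\mathrm{KL}\big(\mathrm{Law}(z_l\mid V,z_{<l})\,\|\,\pi\big).\tag{4}$$

We claim that the last term is at least $\mathbb Ek\cdot\log e-O(n\log J/J)-o(n)$. This is trivial if $\mathbb Ek<n/J$, so assume otherwise.

Conditioning on the sizes $|Z_1|,\dots,|Z_J|$ changes none of the laws in (4). For a position $l$ in $Z_{j+1}$, the set $A_j$ is then determined by $(V,z_{<l})$. Apply data processing to the event $z_l\in A_j$, and then joint convexity of KL. The positions in $Z_{j+1}$ contribute at least

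$$\frac{\mathbb Ek}J\,\mathrm{KL}\big(\mathrm{Bern}(1-o(1))\,\|\,\mathrm{Bern}(p_j)\big),\qquad p_j=\frac{\mathbb E[\,|Z_{j+1}|\,\pi(A_j)]}{\mathbb Ek/J}\le1-\frac jJ+o(1).$$

Here we used Lemma 3.6 and $\mathbb E\big||Z_{j+1}|-k/J\big|\le\sqrt n$. Summing over $j$ gives at least $\frac{\mathbb Ek}J\log\frac{J^J}{J!}-o(n)$. The claim follows from Stirling's formula.

**Conclusion.** Substitute these bounds and Lemma 3.5 into (3):

$$\frac Mn\ge\mathbb E\sum_{x\in U}\frac{k\pi(x)}n\log\frac{e\,k\pi(x)/n}{1/u}-O(J^{-1/2})-o(1).$$

Map each $x$ to its score in $\sigma$, and average over $(\Omega,V)$. The measure $k\pi/n$ becomes the restriction of $\mu_1$ to $G$, and the uniform measure becomes $\bar\mu$. By the log-sum inequality, the expectation is at least $\Phi_G(\mu_1,\bar\mu)$. $\square$

### 3.5 Combining the results

Convex duality supplies the weights needed in Theorem 3.2.

**Lemma 3.7.** *If $R_{\rm stat}<\infty$, there is a continuous $\psi$ such that every feasible pair satisfies $\mathbb E_{\mu_1}\psi\ge R_{\rm stat}-1$ and $\mathbb E_{\mu_0}2^\psi\le1$. In particular, $\psi(0)\le0$.*

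*Proof.* The variational formula for relative entropy is

$$\mathrm{KL}(\mu_1\|\mu_0)=\sup_{\psi\in C[0,1]}\Big\{\mathbb E_{\mu_1}\psi-(\mathbb E_{\mu_0}2^\psi-1)\log e\Big\}.$$

The expression is continuous and concave in $\psi$. It is continuous and affine on the compact convex set of feasible pairs. By Sion's minimax theorem [15], we may exchange the minimum over pairs with the supremum. So one $\psi$ makes the expression at least $R_{\rm stat}-1$ for all feasible pairs.

Let $N$ be the maximum of $\mathbb E_{\mu_0}2^\psi$ over feasible $\mu_0$. Replace $\psi$ by $\psi-\log N$ and use $\log N\le(N-1)\log e$. Taking $\mu_0=\delta_0$ gives the last claim. $\square$

*Proof of Theorem 3.1, part 3.* Here $o(1)$ refers to $\varepsilon_N\to0$. Put $\zeta=(\log\frac1{\varepsilon_N})^{-2a}$. By regularity and Markov's inequality, every feasible $\mu_0$ has $\mu_0([\zeta,1])\le\alpha:=a\varepsilon_N\zeta^{-a}=o(1)$.

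*Case $d^K(0)=\infty$.* Put $G=[0,1]$ and $\varepsilon_K'=\varepsilon_K$. By lower semi-continuity, every feasible $\mu_1$ has $\mu_1([0,\zeta))\le\alpha':=\varepsilon_K/\inf_{y<\zeta}d^K(y)=o(1)$.

*Case $d^K(0)<\infty$.* If $\varepsilon_K\ge d^K(0)$, both rates are zero, so assume otherwise. Put $G=[\zeta,1]$ and $\alpha'=0$. For small $\varepsilon_N$ we have $y_0\in G$. Modify each tester to output $0$ instead of any score below $\zeta$. Its key error is then at most $\varepsilon_K'=\varepsilon_K+a(\log\frac1{\varepsilon_N})^{-2}$, and its non-key error does not increase.

**Repairing a pair.** Suppose a pair is feasible for $(\varepsilon_K',\varepsilon_N)$. Mix it, with weight $O(\varepsilon_K'-\varepsilon_K)$, with

$$\big(\delta_{y_0},\ q\delta_{y_0}+(1-q)\delta_0\big),\qquad q=\varepsilon_N/(1+d^N(y_0)).$$

This makes it feasible for $(\varepsilon_K,\varepsilon_N)$. Both KL and $\Phi_G$ are jointly convex and at least $-1$, and both are $O(\log\frac1{\varepsilon_N})$ on the added pair. So the repair increases each by at most $o(1)$.

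**Applying Theorem 3.2.** Take a sequence of testers as in Definition 2.3 with $M/n\to\rho<R^+$. Let $R'$ be the static rate at $(\varepsilon_K',\varepsilon_N)$. Part 1 and the repair give $\rho\le R'+3$.

Take $\psi$ from Lemma 3.7 at these levels, and put $L=\min\{\log(1/\alpha),1/\alpha'\}$. Define

$$w(y)=\max\{\psi(y),\ L\cdot\mathbb 1[y\ge\zeta]\}\ \text{ on }G,\qquad w=0\ \text{ outside }G.$$

The only score outside $G$ that occurs is $0$, so $w\ge\psi$ on all scores that occur. For large $n$, conditions (E1)–(E3) hold with $C=5$. For (E1), non-keys contribute at most $3$, and keys contribute at most $2^{\max w}n/u\to0$.

Apply Theorem 3.2 and pass to a weakly convergent subsequence. Since $n/u\to0$, the limiting pair is feasible for $(\varepsilon_K',\varepsilon_N)$. The set $G$ is both open and closed in $\{0\}\cup G$, so $\Phi_G$ is lower semi-continuous on pairs supported there. After repair, we obtain a feasible pair supported on $\{0\}\cup G$ with

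$$\Phi_G(\mu_1,\mu_0)\le\rho+o(1).$$

**Comparing $\Phi_G$ with $\mathrm{KL}^+$.** In the second case, $\mu_1(\{0\})\le\varepsilon_K/d^K(0)<1-\alpha\le\mu_0(\{0\})$. So in both cases, scores outside $G$ contribute nothing to $\mathrm{KL}^+$.

The mass $t=\mu_1(G\cap\{r\le1\})$ is at most $\alpha+\alpha'$. By the log-sum inequality, this set contributes at least $t\log t=-o(1)$ to $\Phi_G$. Therefore $R^+\le\mathrm{KL}^+(\mu_1\|\mu_0)\le\rho+o(1)$, with an error that does not depend on the testers. $\square$

## 4 Hallucination in Editable LLMs

Following [6], let $U$ be the plausible claims and $S$ the known facts. The state consists of the weights and any auxiliary memory of the editor. An edit adds a new fact or retracts a current one.

Two assumptions matter. The facts are arbitrary, so the model cannot infer one from another. The editor also has no copy of $S$, since otherwise it could retrain and attain the static rate.

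**Theorem 4.1.** *For regular metrics with $d^K(0)=\infty$ and fixed admissible $\varepsilon_K$,*

$$R_{\rm dyn}=R_{\rm stat}+\log e\pm o(1)\qquad\text{as }\varepsilon_N\to0.$$

*In particular, for log-loss, $R_{\rm dyn}=\log(e/q^*)\pm o(1)$ with $q^*=\varepsilon_N/(-\ln(1-e^{-\varepsilon_K}))$.*

*Proof.* As in Section 3.5, every feasible pair of finite divergence has $t=\mu_1(\{r\le1\})\le\alpha+\alpha'=o(1)$. By the log-sum inequality,

$$(1-t)\log e\le\mathrm{KL}^+-\mathrm{KL}\le(1-t)\log e+t\log(1/t).\tag{5}$$

Now apply Theorem 3.1. For log-loss, [6, Theorem 4.1] gives $R_{\rm stat}=\log(1/q^*)$ whenever $e^{-\varepsilon_K}+e^{-\varepsilon_N}>1$. $\square$

**Corollary 4.2.** *Fix the log-loss $\varepsilon_K>0$ on facts. At $b$ bits per fact, the optimal loss on non-facts of an editable model is $e+o(1)$ times that of a static model, as $b\to\infty$.*

*Proof.* Both rates are nonincreasing in $\varepsilon_N$. Inverting them gives $q^*=(e+o(1))2^{-b}$ and $q^*=2^{-b}$, respectively, and $\varepsilon_N$ is proportional to $q^*$. $\square$

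## 5 Two-Sided Filters

For the filter metrics we can write the weights explicitly. This lets both error rates vary with $n$.

**Theorem 5.1.** *Let $n,\ u/n,\ T/n\to\infty$ and $\varepsilon_N\to0$. Uniformly in $\beta=1-\varepsilon_K\in(0,1]$, every dynamic two-sided filter satisfies*

$$\frac Mn\ge\beta\log\frac{e\beta}{\varepsilon_N+n/u}-o(1).$$

*For fixed $\varepsilon_K\in(0,1)$, we have $R_{\rm dyn}=\beta\log(e\beta/\varepsilon_N)-o(1)$ as $\varepsilon_N\to0$.*

*Proof.* Use the seed to round scores to $\{0,1\}$ without changing their expectations. Put $\varepsilon=\varepsilon_N+n/u$, $G=\{1\}$ and $w(1)=\log(1/\varepsilon)$.

The bound is trivial if $\beta<\varepsilon/e$ or $M/n>\beta\log(1/\varepsilon)+2$. Otherwise (E1)–(E3) hold with $C=2$ and $L=\min\{\log(1/\varepsilon),n,u/n,T/n\}$.

Since $\bar\mu(\{1\})\le\varepsilon$, Theorem 3.2 gives $M/n\ge\beta'\log(e\beta'/\varepsilon)-o(1)$ for some $\beta'\ge\beta$. This expression is increasing for $\beta'\ge\varepsilon/e$, which proves the lower bound.

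For $\beta>\varepsilon_N$, we have $\mathrm{KL}^+(\mathrm{Bern}(\beta)\|\mathrm{Bern}(\varepsilon_N))=\beta\log(e\beta/\varepsilon_N)$. Part 1 of Theorem 3.1 gives the upper bound. $\square$

Taking $\beta=1$ and $u=\omega(n/\varepsilon_N)$ recovers the lower bound of [9] under the same hypotheses.

**Corollary 5.2.** *The constant $(1+e^{-2})\log e$ in Theorem 3.1 is the supremum of $R_{\rm dyn}-R_{\rm stat}$ over all metrics, admissible $\varepsilon_K$ and $\varepsilon_N>0$.*

*Proof.* For filters with $\beta>\varepsilon_N$, [6] gives $R_{\rm stat}=\mathrm{KL}(\mathrm{Bern}(\beta)\|\mathrm{Bern}(\varepsilon_N))$. So as $\varepsilon_N\to0$, the difference tends to $\beta\log e+\varepsilon_K\log(1/\varepsilon_K)$. At $\varepsilon_K=e^{-2}$ this equals $(1+e^{-2})\log e$. $\square$

## References

[1] G. E. Blelloch, Y. Hu, W. Kuszmaul, T. Li, and R. Zhou. Dynamic entropy-encoded arrays in O(1) time with nearly optimal space. arXiv:2608.06066, 2026.

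[2] B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM*, 13(7):422–426, 1970.

[3] J. Bruck, J. Gao, and A. Jiang. Weighted Bloom filter. In *ISIT*, 2006.

[4] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman. Exact and approximate membership testers. In *STOC*, 1978.

[5] Q. Chen, Z. Shen, and Z. Yu. Beyond the static barrier for ordinary dynamic approximate membership. arXiv:2608.22413, 2026.

[6] A. Guo and J. Li. Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing. In *ICML*, 2026. arXiv:2602.00906. Earlier version: A rate-distortion theory for membership testing: From filters to LLM hallucination, November 2025.

[7] Y. S. Hu, W. Kuszmaul, J. Liang, and R. Zhou. Tight lower bounds for value-dynamic retrieval. arXiv:2611.36873, 2026.

[8] A. T. Kalai and S. S. Vempala. Calibrated language models must hallucinate. In *STOC*, 2024.

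[9] W. Kuszmaul, J. Liang, and R. Zhou. Fingerprint filters are optimal. In *FOCS*, 2025.

[10] W. Kuszmaul and S. Walzer. Space lower bounds for dynamic filters and value-dynamic retrieval. In *STOC*, 2024.

[11] S. Lovett and E. Porat. A lower bound for dynamic approximate membership data structures. In *FOCS*, 2010.

[12] K. Meng, D. Bau, A. Andonian, and Y. Belinkov. Locating and editing factual associations in GPT. In *NeurIPS*, 2022.

[13] R. Pagh and F. F. Rodler. Lossy dictionaries. In *ESA*, 2001.

[14] L. Radić, V. Singhal, and A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.

[15] M. Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.

## A Missing Proofs from Section 3

### A.1 Proof of Theorem 3.1, part 1

Inequality (5) holds for every pair of finite divergence. Its right side is largest at $t=e^{-2}$, so $R^+\le R_{\rm stat}+(1+e^{-2})\log e$. It remains to build a tester from a feasible pair with finite $\mathrm{KL}^+$. Such a pair exists by admissibility.

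Draw $y\sim\mu_1$, and put $q=\min\{1,1/r(y)\}$ and $\varphi(q)=\mathbb 1[q<1]\log(e/q)$. Then

$$\mathbb E\,d^K(y)\le\varepsilon_K,\qquad\mathbb E[q\,d^N(y)]\le\varepsilon_N,\qquad\mathbb E\,\varphi(q)=\mathrm{KL}^+(\mu_1\|\mu_0).$$

We make three changes, which increase $\mathbb E\varphi(q)$ arbitrarily little.

1. With small probability, replace $(y,q)$ by $(y_0,q_0)$, where $q_0\in(0,1)$ and $q_0d^N(y_0)<\varepsilon_N$. Both constraints become strict.
2. Replace $(y,q)$ by $(y_0,1)$ when $q$ is below a cutoff, chosen small enough to keep them strict.
3. Round each $q<1$ down to a fine geometric grid.

Now $q$ takes finitely many values, with probabilities $p_q$.

**Construction.** For each value $q<1$, put $\lambda_q=2q/(2-q)$ and create $\lceil np_q/\lambda_q\rceil$ cells. The seed gives each $x\in U$ an independent copy $(y_x,q_x)$ of $(y,q)$. If $q_x<1$, it also gives $x$ a uniform cell among those for $q_x$.

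Updates maintain the number of keys in each cell. A query returns $y_x$ if $q_x=1$ or the cell of $x$ is nonempty. Otherwise it returns $0$.

**Errors.** A key always receives $y_x$. For large $n$, a non-key with $q_x=q<1$ finds its cell occupied with probability at most $1-(1-\lambda_q/n)^n\le q$. This uses $1-e^{-\lambda}<\lambda/(1+\lambda/2)$. Both constraints therefore hold with slack.

**Space.** Let $\Lambda$ be minus the logarithm of the probability of the count vector under independent $\mathrm{Poisson}(\lambda_q)$ counts. Write $N$ for a cell's count and $\lambda$ for its parameter. Since $N!\le((N+1)/2)^N$,

$$\Lambda\le\log e\sum_{\text{cells}}\lambda+\sum_{\text{keys with }q_x<1}\log\frac{N+1}{2\lambda}.$$

The cell containing a given key has $\mathbb EN\le1+\lambda$, and $(2+\lambda_q)/(2\lambda_q)=1/q$. By Jensen's inequality, every set of at most $n$ keys has $\mathbb E\Lambda\le n\,\mathbb E\varphi(q)+O(1)$.

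Fix $\xi>0$ and put $\Lambda_0=n(\mathbb E\varphi(q)+\xi)$. Changing one key's random choices changes $\Lambda$ by $O(\log n)$. The bounded differences inequality gives $\mathbb P[\Lambda>\Lambda_0]\le e^{-\Omega(n/\log^2n)}$.

At most $2^{\Lambda_0}$ count vectors have $\Lambda\le\Lambda_0$, so we store the index of the current one. If $\Lambda$ ever exceeds $\Lambda_0$, the tester enters a permanent failure state and answers $y_0$. For $T\le2^{\sqrt n}$ this happens with probability $o(1)$, which the slack absorbs. $\square$

### A.2 Proof of Theorem 3.1, part 2

As in [11], we examine an intermediate state. Suppose that $R_{\rm dyn}=R_{\rm stat}=:R$, which is finite by admissibility. By diagonalization, some sequence of testers has $M/n\to R$. Here $o(1)$ refers to this sequence, and entropies are conditioned on the seed.

Put $h=\lfloor n/2\rfloor$ and draw $2h$ distinct uniform keys. Initialize on $X_1=(x_1,\dots,x_h)$, giving state $s$. Insert the remaining keys $X_2$, giving state $\sigma$.

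Choose $i\in[h]$ uniformly. For fixed $x\in U$, let $\nu_x$ be the conditional law of $\mathrm{Query}(\sigma,x)$ given the seed, $i$, $s$ and $x_{<i}$. Define:

- $\Pi_1$ and $\mu_{\rm old}$: the laws of $\nu_{x_i}$ and of $\mathrm{Query}(\sigma,x_i)$;
- $\Gamma_1$: the law of $(\nu_x,\mathrm{Query}(\sigma,x))$ for a uniform entry $x$ of $X_2$;
- $\Gamma_0$: the same law for an independent uniform $x\in U$.

If $\Pi_0$ is the first marginal of $\Gamma_0$, then $\Gamma_0(d\nu,dy)=\Pi_0(d\nu)\,\nu(dy)$. Let $\mu_{\rm new}$ and $\mu_0$ be the second marginals of $\Gamma_1$ and $\Gamma_0$. The chain rule and data processing give

$$\mathrm{KL}(\Pi_1\|\Pi_0)\le\frac{\Delta(X_1\mid s)}h\le2R+o(1),$$

$$\mathrm{KL}(\mu_{\rm old}\|\mu_0)+\mathrm{KL}(\Gamma_1\|\Gamma_0)\le\frac{\Delta(X_1\mid\sigma)+\Delta(X_2\mid\sigma,X_1)}h\le2R+o(1).$$

The first marginal of $\Gamma_1$ is within total variation $n/u$ of $\Pi_0$. Also,

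$$\sum_iI(x_i;\sigma\mid s,x_{<i})\le I(X_1;X_2\mid s)=o(n).$$

By Pinsker's inequality, $\mu_{\rm old}$ is therefore within total variation $o(1)$ of $\int\nu\,\Pi_1(d\nu)$.

Pass to weak limits along a subsequence, keeping the same notation. The $o(1)$ terms vanish, and both $(\mu_{\rm old},\mu_0)$ and $(\mu_{\rm new},\mu_0)$ are feasible. Each pair has divergence at least $R$, so

$$\mathrm{KL}(\mu_{\rm old}\|\mu_0)=\mathrm{KL}(\mu_{\rm new}\|\mu_0)=\mathrm{KL}(\Gamma_1\|\Gamma_0)=R.$$

Strict convexity of KL in its first argument forces $\mu_{\rm old}=\mu_{\rm new}=:\mu_1$. Equality in data processing forces $\frac{d\Gamma_1}{d\Gamma_0}(\nu,y)=r(y)$, where $r=d\mu_1/d\mu_0$.

The first marginals of $\Gamma_1$ and $\Gamma_0$ agree, so $\int r\,d\nu=1$ for $\Pi_0$-almost every $\nu$. Since $\mathrm{KL}(\Pi_1\|\Pi_0)<\infty$, this also holds $\Pi_1$-almost everywhere. Averaging gives $\int r\,d\mu_1=1$. By Jensen's inequality, $R=\int\log r\,d\mu_1\le0$, contradicting $R_{\rm stat}>0$. $\square$
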